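# The Ordered Exponential Model: Adaptive and Efficient Bayesian Inference for Gaussian Vector Time Series with Smooth Nonsingular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloomfield's exponential model describes a scalar time series by unconstrained cepstral coefficients. Its extension through the matrix exponential omits some stable vector autoregressions, because a Wold filter need not have an analytic logarithm. We use the logarithmic derivative instead. The resulting cepstral matrices are free parameters, and summable sequences of them correspond one-to-one to positive definite spectra with summable autocovariances. Our main results concern the exact Gaussian likelihood and one fixed prior, with conditionally independent normal or variable selection entries. Consider a mean-zero Gaussian series of fixed dimension whose spectrum is positive definite, with unknown Sobolev smoothness $\beta>1/2$. The posterior then contracts at the minimax rate $T^{-\beta/(2\beta+1)}$, with no logarithmic loss and no restriction of the prior to a bounded set of spectra. The same posterior satisfies an efficient Bernstein–von Mises theorem for the innovation covariance and any fixed number of Wold coefficients. Both results are uniform over Sobolev balls of spectra bounded away from singularity. If the prior is conditioned on an explicit event of probability tending to one, credible intervals for Wold coefficients remain valid for non-Gaussian i.i.d. innovations with four moments.

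**Keywords:** Adaptation; Bernstein–von Mises theorem; Cepstral; Coherence; Impulse response; Posterior contraction; Spectral density matrix; Wold coefficients.

## 1 Introduction

This paper develops a cepstral model for stationary vector time series, together with a theory of Bayesian inference for it. We call the model OEXP, for Ordered EXPonential. Like the scalar model of Bloomfield (1973), it is stable and invertible at every point of a linear parameter space.

Our starting point is the vector exponential (VEXP) model of Holan, McElroy and Wu (2014), in which the Wold filter is the exponential of a matrix polynomial. Those authors sought a class that covers all stable invertible series and permits Bayesian analysis with independent Gaussian priors. Two obstacles remain. First, the exponential representation does not always exist (Section 2.1). Second, a prior that guarantees stability need not give a reliable posterior. A Gaussian prior on cepstral matrices charges spectra that are arbitrarily close to singular, where the usual approximations to the likelihood fail.

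The first obstacle is removed by an elementary change of definition, and most of the paper concerns the second. For mean-zero Gaussian series of fixed dimension, with a positive definite spectrum of unknown smoothness $\beta>1/2$, we prove that a single posterior has two optimality properties. It recovers the spectrum at the minimax rate, and the coherences and forecast filters at that same rate (Theorem 1). It also gives efficient and uniformly valid credible intervals for impulse responses and forecast error variances at fixed horizons (Theorem 2 and Corollary 1).

Unconstrained parametrizations of stable vector autoregressions are available through partial autocorrelations (Ansley and Kohn, 1986; Heaps, 2023). The multivariate cepstrum of Lauwers et al. (2018) is based on a determinant, and so does not determine the filter. The algebra behind our definition is known. In the language of Gelfand et al. (1995), the VEXP uses noncommutative power sums of the second kind, and the OEXP uses those of the first kind.

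The closest inferential results are for scalar Gaussian series. Rousseau et al. (2012) obtain rates that are minimax up to logarithms under the exact likelihood, and Kruijer and Rousseau (2013) study the posterior of the memory parameter. Both allow long memory, which we do not. Gao and Zhou (2016) remove the logarithm with a block prior restricted to a fixed norm ball containing the truth. For vector series, Meier et al. (2020) obtain rates under the Whittle likelihood with a prior restricted to bounded spectra, and Liu et al. (2024) prove consistency under a corrected likelihood.

Adaptation can also conflict with valid uncertainty statements. In density estimation, priors of random dimension may violate the Bernstein–von Mises theorem (Rivoirard and Rousseau, 2012; Castillo and Rousseau, 2015), although Ray (2017) reconciles the two in Gaussian white noise. We know of no earlier multivariate spectral posterior shown to adapt at the exact minimax rate, nor of a spectral posterior in any dimension shown to combine this with a uniform Bernstein–von Mises theorem.

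Section 2 defines the model and gives its basic properties. Section 3 describes the likelihood and the prior, and Section 4 states the main theorems. Section 5 concludes. All proofs are collected in the Appendix.

## 2 The OEXP Model

### 2.1 Preliminaries: Wold filters and the matrix logarithm

A prime denotes transpose, a star conjugate transpose, and $|\cdot|$ the Frobenius norm. A real mean-zero $m$-variate stationary series has autocovariances $\Gamma_h=\mathbb E X_{t+h}X_t'$ and spectrum $f=\sum_h\Gamma_hz^h$, where $z=e^{-i\lambda}$. For a sequence of real matrices, identified with $F=\sum F_kz^k$, put
$$\|F\|_1=\sum|F_k|,\qquad \|F\|_2^2=\sum|F_k|^2,\qquad \|F\|_{(\beta)}^2=\sum(1+|k|)^{2\beta}|F_k|^2,$$
and $\langle F,H\rangle=\sum\operatorname{tr}F_k'H_k$. We call $F$ summable if $\|F\|_1<\infty$, and also write $[F]_k$ for $F_k$.

A purely nondeterministic series of full rank has a unique Wold form $X_t=G(B)\epsilon_t$, where the innovations $\epsilon_t$ have identity covariance and $G_0$ is symmetric positive definite. The one-step prediction error covariance is $\Sigma=G_0^2$. The Wold coefficients, or impulse responses, are the coefficients of $\Psi=GG_0^{-1}$. We write
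$$W=G^{-1},\qquad f=GG^*,\qquad g=f^{-1}=W^*W .$$

The VEXP model sets $\Psi=\exp\Omega$ with $\Omega(0)=0$. Appendix A.1 of Holan et al. (2014) asserts that an analytic $\Omega$ exists whenever $\det\Psi\ne0$ on the closed unit disc. This is not so, as is known in function theory (Mortini and Rupp, 2018). For example,
$$\Psi(z)=\begin{pmatrix}1-9z^2&3z\\-3z&1\end{pmatrix}$$
has determinant one, and is the Wold filter of a stable VAR(2). If $\Psi=\exp\Omega$, then $\operatorname{tr}\Omega\equiv0$. Both eigenvalues of $\Psi(2/3)$ equal $-1$, so $\Omega(2/3)$ has distinct eigenvalues $\pm\mu$ with $e^{\mu}=-1$. This forces $\Psi(2/3)=-I$, which is false.

### 2.2 The OEXP process

The logarithmic derivative of a Wold filter always exists. With a dot for $d/dz$, define the *ordered cepstrum* $\theta=(C_0,C_1,\ldots)$ by
$$C_0=\log\Sigma,\qquad A(z)=z\,G(z)^{-1}\dot G(z)=\sum_{k\ge1}kC_kz^k. \tag{1}$$
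Conversely, let $\theta$ be any sequence of real matrices with $C_0$ symmetric. Then $z\dot G=GA$ and $G_0=e^{C_0/2}$ determine $G$ as an ordered exponential, and $z\dot W=-AW$. Matching coefficients gives, for $k\geq1$,
$$G_k=\sum_{j=1}^k\frac jk\,G_{k-j}C_j,\qquad W_k=-\sum_{j=1}^k\frac jk\,C_jW_{k-j},\qquad C_k=\sum_{j=1}^k\frac jk\,W_{k-j}G_j. \tag{2}$$
Thus the scalar recursion of Pourahmadi (1984) holds for matrices, with the factors kept in order. For each $k$, any one of $\theta$, $G$ and $W$ up to lag $k$ determines the other two up to lag $k$.

The OEXP($q$) process has $C_k=0$ for $k>q$. For $m=1$ it is Bloomfield's model. If $C_0=0$, the first Wold coefficients are
$$\Psi_1=C_1,\qquad \Psi_2=C_2+\tfrac12C_1^2,\qquad \Psi_3=C_3+\tfrac23C_1C_2+\tfrac13C_2C_1+\tfrac16C_1^3 .$$
The VEXP first differs at lag three, where it has equal weights in place of $2/3$ and $1/3$.

### 2.3 Properties of the OEXP process

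**Proposition 1.** *The map $\theta\mapsto f$ is a bijection from summable cepstra onto the everywhere positive definite spectra with summable autocovariances. The corresponding $G$ and $W$ are summable. For $\beta>1/2$, we have $\|\theta\|_{(\beta)}<\infty$ if and only if $\|f\|_{(\beta)}<\infty$. If $f\ge L^{-1}I$ and $\|f\|_{(\beta)}\le L$, then $\|\theta\|_{(\beta)}$, $\|G\|_{(\beta)}$ and $\|W\|_{(\beta)}$ are bounded in terms of $\beta$, $L$ and $m$.*

From now on, a superscript $\circ$ marks the true process. Define
$$\mathcal K(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\{\operatorname{tr}(gf^\circ)-\log\det(gf^\circ)-m\}\,d\lambda,$$
which is twice the Gaussian Kullback–Leibler rate. Finite orders approximate every purely nondeterministic series of full rank in this sense.

**Proposition 2.** *If $f^\circ$ is a spectral density with $\int\log\det f^\circ>-\infty$, there is a sequence of finite order OEXP models along which $\mathcal K(\theta)\to0$ and $\int|f-f^\circ|\to0$.*

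Two further properties underlie the inference. First, $F(w)=W(zw)G(z)$ satisfies
$$w\,\partial_wF(w)=-A(zw)F(w),\qquad F(1)=I. \tag{3}$$
Hence $A$ controls the relative change of the filter between nearby frequencies, however ill-conditioned $G$ may be. This will control the likelihood far from the truth.

Second, replacing $G$ by $G\Lambda$, for an invertible causal filter $\Lambda$, replaces $A$ by
$$\Lambda^{-1}A\Lambda+z\Lambda^{-1}\dot\Lambda. \tag{4}$$
This map is affine and triangular in the lags, and it preserves Lebesgue measure on any initial block of coefficients. It will separate the first few Wold coefficients from the remaining parameters.

## 3 OEXP Modeling of Vector Time Series

### 3.1 The likelihood

Let $\underline X$ stack the observations $X_1,\ldots,X_T$, and let $\underline\Gamma(F)$ be the block Toeplitz matrix $(F_{s-t})_{s,t=1}^T$. The exact Gaussian deviance is
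$$\mathcal D(\theta)=\log\det\underline\Gamma(f)+\underline X'\,\underline\Gamma(f)^{-1}\underline X .$$

Fix $m\geq 1$, $\beta>1/2$ and $L<\infty$. Let $\mathcal P(\beta,L)$ consist of the laws of mean-zero covariance stationary series with $f^\circ\ge L^{-1}I$ and $\|f^\circ\|_{(\beta)}\le L$ that satisfy
$$\mathbb E\Big|\sum_{t=1}^n(X_{t+j}X_{t+k}'-\Gamma^\circ_{j-k})\Big|^2\le Ln\qquad(n\ge1,\ j,k\in\mathbb Z). \tag{5}$$
Let $\mathcal G(\beta,L)$ be its Gaussian members. After enlarging $L$, condition (5) is automatic for Gaussian series, and for fourth-order stationary series with summable fourth cumulants.

### 3.2 Bayesian estimation

Let $\varphi$ be a finite mixture of centered normal densities. One component gives a Gaussian prior, as vague as desired. Two components give the stochastic search variable selection prior of George and McCulloch (1993).

The prior $\Pi$ draws the following independently:

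- an order $q\in\{1,2,\ldots\}$ from a geometric law;
- an exponent $\alpha$ from a continuous positive density on $(0,\infty)$;
- the free entries of $C_0$, and all entries of matrices $\xi_1,\xi_2,\ldots$, from $\varphi$.

It then sets
$$C_k=\frac{s_k}{k}\,\xi_k,\qquad s_k=(1+k/\alpha)^{-\alpha}\,2^{-(k-q)_+}. \tag{6}$$
The polynomial decay is in the spirit of Litterman (1986). Beyond lag $q$ the scales fall geometrically instead of dropping to zero. With $s_0=1$, this gives
$$s_k/6\le s_{k+1}\le s_k\qquad\text{for all }k,q,\alpha. \tag{7}$$
Because of (7), the prior is nearly invariant under the small transformations (4) that we need, whatever order the data favor.

The posterior $\Pi(\cdot\mid\underline X)$ is proportional to $e^{-\mathcal D/2}\,d\Pi$. It is proper, since $\mathcal D\ge T\operatorname{tr}C_0$. The prior does not involve $T$, $\beta$ or $L$.

For non-Gaussian data we use a slight modification. Put $|\xi|_n^2=\sum_{k=1}^n|\xi_k|^2$ and
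$$\mathcal S_n=\{q\le n/2,\ \ |\xi|_n^2\le n\log T,\ \ |\xi_k|\le k\text{ for all }k>n\}.$$
Let $\Pi_T$ be $\Pi$ conditioned on $\mathcal S_{n_T}$, where $n_T=\lfloor\sqrt T/\log^2T\rfloor$. This event does not involve $\beta$ or $L$, and its complement has prior probability $O(e^{-cn_T})$.

## 4 Optimality of the Posterior

### 4.1 Spectral estimation, squared coherence and forecasting

The squared coherence of components $i$ and $j$ is $|f_{ij}|^2/(f_{ii}f_{jj})$. The $\ell$-step forecast filter is $\Phi_\ell=(\sum_{k\ge0}G_{k+\ell}z^k)W$. Applied to an independent copy of the series, it has excess mean squared error $\|(\Phi_\ell-\Phi^\circ_\ell)G^\circ\|_2^2$. Write $\eta_T=T^{-\beta/(2\beta+1)}$.

**Theorem 1.** *Let $\beta>1/2$, $L<\infty$ and $M_T\to\infty$. Then*
$$\sup_{P\in\mathcal G(\beta,L)}\mathbb E_P\,\Pi\big(\|\theta-\theta^\circ\|_2>M_T\eta_T\mid\underline X\big)\to0 .$$
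*The same holds with $\|\theta-\theta^\circ\|_2$ replaced by $\|f-f^\circ\|_2$, by the $L^2$ error of any squared coherence, or by $\sup_{\ell\ge1}\|(\Phi_\ell-\Phi_\ell^\circ)G^\circ\|_2$.*

*For $L$ large enough, the rate for $f$ is minimax: there is $c>0$ such that, for all large $T$, every estimator $\tilde f$ satisfies $\sup_{P\in\mathcal G(\beta,L)}P(\|\tilde f-f^\circ\|_2\ge c\eta_T)\ge c$.*

The lower bound is classical, and is included for comparison.

### 4.2 Credible intervals

Fix $r\ge1$. We express $(\Sigma,\Psi_1,\ldots,\Psi_r)$ in coordinates $u=(u_0,\ldots,u_r)$ centered at the truth:
$$W_0^\circ\Sigma W_0^\circ=I+u_0,\qquad W_0^\circ\Psi(z)^{-1}G^\circ(z)=I-u(z)+O(z^{r+1}),\qquad u(z)=\sum_{h=1}^ru_hz^h. \tag{8}$$
Thus $u$ is an invertible affine function of $\Sigma$ and the first $r$ autoregressive coefficients. Define $Z=(Z_0,\ldots,Z_r)$ and a quadratic form $Q$ by
$$Z_h=\frac1T\sum_{t=1}^T\epsilon_t\epsilon_{t-h}'-1_{\{h=0\}}I,\qquad Q(x)=\tfrac12|x_0|^2+\sum_{h=1}^r|x_h|^2,$$
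where $\epsilon_t$ are the true innovations and $x_0$ is symmetric. Let $\mathcal N$ be the normal law with density proportional to $e^{-Q/2}$. Let $d_T$ be the total variation distance between $\mathcal N$ and the posterior law of $\sqrt T(u-Z)$.

**Theorem 2.** *Let $\beta>1/2$, $L<\infty$ and $r\geq 1$ be fixed.*

*(a) Under the prior $\Pi$, we have $\sup_{P\in\mathcal G(\beta,L)}\mathbb E_P\,d_T\to0$.*

*(b) Under the prior $\Pi_T$, we have $\sup_{P\in\mathcal P(\beta,L)}\mathbb E_P\,d_T\to0$.*

For Gaussian data the limit is efficient. Indeed, consider the parametric submodel $G^\circ\Lambda_u$, where
$$\Lambda_u(z)=\{I-u(z)\}^{-1}W_0^\circ\Sigma^{1/2} \tag{9}$$
and $\Sigma$ is determined by $u_0$. By Whittle's formula, its Fisher information per observation at zero is the form $\frac12\|u_0+u(z)+u(z)^*\|_2^2=Q(u)$. The posterior therefore attains the information bound of this submodel. No self-similarity or lower bound on the cepstral tail is assumed, so white noise and stable invertible VARMA processes are included.

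**Corollary 1.** *Let $\psi(\Sigma,\Psi_1,\ldots,\Psi_r)$ be real and continuously differentiable, and consider laws at which its gradient has norm at least $1/L$. The coverage of an equal-tailed credible interval for $\psi$ converges to its nominal level, uniformly over such laws, in each of the following cases:*

*(a) the prior is $\Pi$ and $P\in\mathcal G(\beta,L)$;*

*(b) the prior is $\Pi_T$, $\psi$ does not depend on $\Sigma$, and $P\in\mathcal P(\beta,L)$ has i.i.d. innovations with $\mathbb E|\epsilon_t|^4\le L$.*

## 5 Conclusion

The logarithmic derivative gives a matrix cepstrum that is unconstrained, identified and computed by the scalar recursion. Summable cepstra represent every positive definite spectrum with summable autocovariances. For mean-zero Gaussian series with a positive definite spectrum of smoothness above one half, a conditionally independent prior on this cepstrum is rate optimal for the whole spectrum and efficient for any fixed set of Wold coefficients.

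The dimension $m$ and the horizon $r$ are fixed throughout. The posterior theorems do not cover long memory or spectral zeros, and they do not justify pointwise credible bands for coherence. For non-Gaussian data we have proved the normal limit under $\Pi_T$, but not the minimax rate. We have not studied the speed of posterior simulation.

## Appendix

### A.1 Convergence of the Ordered Representation

For $i=1,2$ and $1\le n\le\infty$, put $\|F\|_{i,n}=\{\sum(1+|k|/n)^i|F_k|^i\}^{1/i}$, so that $\|F\|_{i,\infty}=\|F\|_i$. The weights are submultiplicative. Young's inequality therefore bounds both $\|FH\|_{i,n}$ and $\|HF\|_{i,n}$ by $\|F\|_{1,n}\|H\|_{i,n}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.** *The following hold for $i=1,2$, with $K$ depending only on $R$ and $m$.*

*(a) If $\|\theta\|_{1,n},\|\tilde\theta\|_{1,n}\le R$, then each $F\in\{G,W,f,g\}$ satisfies $\|F\|_{1,n}\le K$ and $\|F-\tF\|_{i,n}\le K\|\theta-\tilde\theta\|_{i,n}$, where the second filter is computed at $\tilde\theta$.*

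*(b) If $\|G\|_1,\|W\|_1,\|\tilde G\|_1,\|\tilde W\|_1\le R$, then $\|\theta\|_1\le K$ and $\|\theta-\tilde\theta\|_i\le K\|W-\tilde W\|_i$.*

**Proof.** Iterating (2) gives, for $k\geq 1$,
$$G_0^{-1}G_k=\sum_{\ell\geq1}\ \sum_{j_1+\cdots+j_\ell=k}\Big(\prod_{b=1}^\ell\frac{j_b}{j_1+\cdots+j_b}\Big)C_{j_1}\cdots C_{j_\ell},$$
with all $j_b\geq1$. The weights are positive, and for scalars the sum equals $[\exp\sum_{j\ge1}C_jz^j]_k$. Put
$$a(z)=\sum_{j\ge1}\max(|C_j|,|\tilde C_j|)z^j,\qquad d(z)=\sum_{j\ge1}|C_j-\tilde C_j|z^j .$$
Bounding each product, and telescoping each difference of products, yields
$$|G_0^{-1}G_k|\le[e^a]_k,\qquad |G_0^{-1}G_k-\tilde G_0^{-1}\tilde G_k|\le[d\,e^a]_k. \tag{A.1}$$
The same bounds hold for $W_kW_0^{-1}$. Young's inequality proves (a).

For (b), use the third formula in (2), the bound $j/k\le1$, and $G-\tilde G=G(\tilde W-W)\tilde G$. At lag zero, $C_0=-2\log W_0$ is Lipschitz on the positive definite matrices concerned. $\Box$

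**Proof of Proposition 1.** For summable $\theta$, both $G$ and $W$ are causal and summable by Lemma 1. Hence $G$ is the Wold filter of $f$, and $f$ determines $\theta$. Conversely, every summable positive definite $f$ has a factorization $GG^*$ with $G^{\pm1}$ causal and summable (Gohberg and Krein, 1958). Lemma 1(b) completes the bijection.

The quantity $\|G\|_1+\|W\|_1$ is a locally bounded function of $f$. To see this, note that $\theta\mapsto f$ is analytic in $\|\cdot\|_1$ by (A.1). Its derivative at zero is the isomorphism $\theta\mapsto C_0+\sum(C_kz^k+C_k'z^{-k})$. By the inverse function theorem, spectra near $I$ have factors near $I$. Now apply this to $W^\circ fW^{\circ*}$ for $f$ near $f^\circ$.

For $\beta>1/2$, the set $\{f\ge L^{-1}I,\ \|f\|_{(\beta)}\le L\}$ is compact in $\|\cdot\|_1$, so $\|G\|_1+\|W\|_1\le K$ on it. The Sobolev space of order $\beta>1/2$ is an algebra, and composition with a smooth function preserves its bounded sets (Runst and Sickel, 1996). Thus $\|g\|_{(\beta)}\le K$. The identities $G=fW^*$ and $W=G^*g$ read
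$$G_k=\sum_{j\ge0}f_{k+j}W_j',\qquad W_k=\sum_{j\ge0}G_j'g_{k+j}.$$
They give $\|G\|_{(\beta)}+\|W\|_{(\beta)}\le K$. Then (2) and the algebra property bound $\|\theta\|_{(\beta)}$. The converse implication follows from (A.1) and the algebra property. $\Box$

**Proof of Proposition 2.** Add $\tau I$, with $\tau>0$, to the Fejér means of $f^\circ$. The results converge to $f^\circ+\tau I$ in $L^1$ and almost everywhere. Their inverses are bounded, and $\log\det$ is Lipschitz on matrices exceeding $\tau I$. So their divergences $\mathcal K$ converge to that of $f^\circ+\tau I$. This is at most $(2\pi)^{-1}\int\{\log\det(f^\circ+\tau I)-\log\det f^\circ\}$, which tends to zero with $\tau$. Finally, each positive definite trigonometric polynomial is a uniform limit of finite order OEXP spectra, by Proposition 1 and Lemma 1. $\Box$

### A.2 Bounds for the Prior and the Likelihood

From here on $T$ is large, and $P\in\mathcal P(\beta,L)$ may vary arbitrarily with $T$. This gives all the uniformity claims. Constants depend only on $\beta,L,m,r$, the prior, and any stated radius $R$. Each $O_P$ or $o_P$ term is bounded by a random variable that does not depend on the parameters.

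Put $N=\lceil T^{1/(2\beta+1)}\rceil$, so that $T\eta_T^2\asymp N$. Let $\theta^N$ be $\theta^\circ$ truncated at lag $N$, with associated $W^N$, $f^N$ and $g^N$. By Proposition 1, the parts of $\theta^\circ$ and $W^\circ$ beyond lag $k$ are $O(k^{-\beta})$ in $\|\cdot\|_2$ and $O(k^{1/2-\beta})$ in $\|\cdot\|_1$.

**Lemma 2.** *Every summable $\theta$ satisfies $\|W-W^\circ\|_2^2\le K\mathcal K(\theta)$. If $\|\theta\|_1\le R$, then $\mathcal K(\theta)\asymp\|\theta-\theta^\circ\|_2^2$.*

**Proof.** Let $J=WG^\circ$, and write $J_0=OU$ with $O$ orthogonal and $U$ positive definite. Since $s^2-1-2\log s\ge(s-1)^2$,
$$\mathcal K(\theta)=\operatorname{tr}(C_0-C_0^\circ)+\|J\|_2^2-m\ \ge\ |U-I|^2+\sum_{k\ge1}|J_k|^2. \tag{A.2}$$
The map $M\mapsto(M'M)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki and Yamagami, 1981). It sends $UW_0^\circ$ to $W_0$ and fixes $W_0^\circ$. Hence $|J_0-I|\le K|U-I|$, and $W-W^\circ=(J-I)W^\circ$ proves the first claim.

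When $\|\theta\|_1\le R$, Lemma 1(b) gives the lower bound for $\mathcal K$. The upper bound follows from Lemma 1(a), because the integrand of $\mathcal K$ is then at most $K|f-f^\circ|^2$. $\Box$

Let $\hat f$ be the periodogram, with $\hat f_h=T^{-1}\sum X_{t+h}X_t'$ summed over observed pairs. The Whittle deviance is
$$\mathcal W(\theta)=T\operatorname{tr}C_0+\underline X'\,\underline\Gamma(g)\underline X=T\operatorname{tr}C_0+T\langle g,\hat f\rangle .$$

**Lemma 3.** *Let $N\le n\le T$. For all $F$, and all $\theta,\tilde\theta$ with $\|\cdot\|_{1,n}$ norms at most $R$,*
$$|\langle F,\hat f-f^\circ\rangle|\le O_P(\sqrt{n/T})\,\|F\|_{2,n}, \tag{A.3}$$
$$|(\mathcal D-\mathcal W)(\theta)-(\mathcal D-\mathcal W)(\tilde\theta)|\le O_P(n)\,\|\theta-\tilde\theta\|_{1,n}, \tag{A.4}$$
$$\mathcal D(\theta)-\mathcal D(\theta^N)=T\mathcal K(\theta)+O_P(n)+O_P(\sqrt{nT})\,\|\theta-\theta^N\|_{2,n}. \tag{A.5}$$

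**Proof.** By (5), each $\hat f_h$ has variance at most $L/T$. Its squared bias is $\min(1,|h|/T)^2|\Gamma^\circ_h|^2\le K/T$. Cauchy–Schwarz and $\sum_h(1+|h|/n)^{-2}\le Kn$ give (A.3).

View convolution by $F$ as an operator on $\ell^2(\mathbb Z;\mathbb R^m)$, and split the times into $\{1,\ldots,T\}$ and its complement. The diagonal blocks are $\underline\Gamma(F)$ and, say, $S_F$. Let $H_F$ be the block from the observed times to the others. The Schur complement formula gives
$$\underline\Gamma(f)^{-1}=\underline\Gamma(g)-H_g'S_g^{-1}H_g,\qquad \|S_g^{-1}\|_{\rm op}\le\|f\|_1 .$$
Lag $h$ moves only the first or last $|h|$ observations out of the sample. Therefore
$$|H_F|^2\le n\|F\|_{1,n}^2,\qquad |H_F\underline X|^2\le Y\|F\|_{1,n}^2,\qquad Y=\sum_{t=1}^T\frac{|X_t|^2+|X_{T+1-t}|^2}{(1+t/n)^2},$$
and $\mathbb EY\le Kn$. Also $\|S_g^{-1}-S_{\tilde g}^{-1}\|_{\rm op}\le K\|g-\tilde g\|_1$. This proves (A.4) for the quadratic forms.

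For the determinants, differentiate along the segment from $\theta$ to $\tilde\theta$, and let $F$ be the derivative of $f$. Since $\operatorname{tr}C_0=(2\pi)^{-1}\int\log\det f$, the derivative of $\log\det\underline\Gamma(f)-T\operatorname{tr}C_0$ is
$$\operatorname{tr}\{\underline\Gamma(f)^{-1}\underline\Gamma(F)-\underline\Gamma(gF)\}=-\operatorname{tr}H_g'H_F-\operatorname{tr}H_g'S_g^{-1}H_g\underline\Gamma(F).$$
Its modulus is at most $Kn\|F\|_{1,n}\le Kn\|\theta-\tilde\theta\|_{1,n}$. This completes (A.4).

Finally, $\mathcal W(\theta)-\mathcal W(\theta^N)=T\{\mathcal K(\theta)-\mathcal K(\theta^N)+\langle g-g^N,\hat f-f^\circ\rangle\}$ and $T\mathcal K(\theta^N)\le KN$. These give (A.5). $\Box$

In the next three lemmas, $n$ is an integer sequence with
$$n/N\to\infty,\qquad n\le n_T. \tag{A.6}$$
On $\mathcal S_n$ we have $s_k\le2^{-k/2}$ and $|C_k|\le2^{-k/2}$ for $k>n$. Consequently, on $\mathcal S_n$,
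$$\|\theta-\theta^N\|_{2,n}+n^{-1/2}\|\theta-\theta^N\|_{1,n}\le K(\|\theta-\theta^\circ\|_2+\eta_T). \tag{A.7}$$
The first lemma follows the usual prior mass argument (Ghosal and van der Vaart, 2007).

**Lemma 4.** *We have $\Pi(\mathcal S_n^c)\le Ke^{-cn}$, $\Pi(|\xi|_n^2>\frac12n\log T)\le e^{-cn\log T}$, and*
$$\int_{\mathcal S_n}e^{-\{\mathcal D(\theta)-\mathcal D(\theta^N)\}/2}\,d\Pi\ge e^{-O_P(N)}. \tag{A.8}$$
*If $P$ is Gaussian, then $\Pi(\mathcal S_n^c\mid\underline X)=o_P(1)$.*

**Proof.** The first two bounds follow from the geometric tail of $q$ and from $\mathbb E_\Pi e^{c|\xi_k|^2}<\infty$.

Let $\mathcal B$ be the event on which:

- $q=N$ and $|\alpha-\beta+\frac12|\le1/\log T$;
- every entry of $C_k-C_k^\circ$ has modulus at most $T^{-1/2}$, for $0\leq k\le N$;
- $|\xi_k|\le k-N$ for all $k>N$.

The first requirement has probability at least $e^{-KN}$, and the third has a fixed positive probability. Given the first, $s_k/k\asymp k^{-\beta-1/2}$ for $1\le k\le N$. Since $\varphi(x)\ge ce^{-Kx^2}$, each entry at lag $k$ meets the second requirement with probability at least
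$$c\,(k/N)^{\beta+1/2}\exp(-Kk^{2\beta+1}|C_k^\circ|^2).$$
Lag zero costs a power of $T$. Now $\sum_{k\le N}\log(N/k)\le N$ and $\sum_{k\le N}k^{2\beta+1}|C_k^\circ|^2\le KN$. Hence $\Pi(\mathcal B)\ge e^{-KN}$, and by (A.6) a bound of the same form holds for $\mathcal B\cap\mathcal S_n$.

On $\mathcal B$ we have $\|\theta\|_{1,N}\le K$ and $\|\theta-\theta^N\|_{2,N}\le K\eta_T$. Lemma 2 and (A.5), with $N$ in place of $n$, prove (A.8).

Suppose now that $P$ is Gaussian. Both $\underline\Gamma(f^N)$ and $\underline\Gamma(f^\circ)$ have eigenvalues in $[c,K]$. So $\mathcal D(\theta^N)-\mathcal D(\theta^\circ)$ has mean at most $K|\underline\Gamma(f^N-f^\circ)|^2\le KN$. Its negative part has mean at most $2$, because a likelihood ratio has mean one. Thus (A.8) also holds with $\theta^\circ$ in place of $\theta^N$. The corresponding integral over $\mathcal S_n^c$ has expectation $\Pi(\mathcal S_n^c)\le Ke^{-cn}$, which proves the last claim. $\Box$

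The set $\mathcal S_n$ contains spectra whose eigenvalues vary by a factor $e^{\sqrt n}$. Nevertheless, all of its members are whitened accurately by short filters. To prove this we combine (3) with a fast decreasing polynomial of the kind studied by Ivanov and Totik (1990).

**Lemma 5.** *There is an integer $p$ with $3n\log T\le p\le Kn\log T$ such that, for each parameter in $\mathcal S_n$, some real matrix polynomial $V$ of degree at most $p$ satisfies*
$$\|V(z)G(z)\|_{\rm op}\le1,\qquad \|V(z)G(z)-I\|_{\rm op}\le1/T\qquad(|z|=1).$$

**Proof.** On $\mathcal S_n$, the functions $A$ and $W$ are analytic in $|z|<\sqrt2$. With $\rho=e^{1/n}$ and $A_k=s_k\xi_k$,
$$\sum|A_k|\rho^k\le Kn\sqrt{\log T},\qquad \sum|A_k|^2\rho^{2k}\le Kn\log T .$$
Fix $|z|=1$. Integrate (3) from $1$ to $\rho$, and then along the arc to $\rho e^{it}$, where $|t|\le\pi$. Gronwall's inequality, with Cauchy–Schwarz and Parseval's identity on the arc, gives
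$$\|F(\rho e^{it})\|_{\rm op}\le\exp\{K\sqrt{\log T}+b\sqrt{n|t|\log T}\}$$
for an absolute constant $b$.

Put $\nu=\lceil2e\pi b^2n\log T\rceil$ and $\nu_j=\lceil\nu/j^2\rceil$, and define
$$\chi(v)=\prod_{j\ge1}\frac{1+v+\cdots+v^{\nu_j-1}}{\nu_j}.$$
This is a polynomial of degree less than $2\nu$, with $\chi(1)=1$. For $|v|\le1$, its $j$th factor has modulus at most $\min\{1,2j^2/(\nu|1-v|)\}$. Counting the factors for which this is at most $1/e$ gives
$$|\chi(v)|\le\exp\{1-\sqrt{\nu|1-v|/(2e)}\}.$$
Since $|1-\rho^{-1}e^{-it}|\ge|t|/\pi$, it follows that $\|F(w)\chi(1/w)\|_{\rm op}\le e^{K\sqrt{\log T}}$ on $|w|=\rho$.

Let $\ell=\lceil3n\log T\rceil$ and $p=\ell+2\nu$, and set
$$\tilde V(z)=\frac1{2\pi i}\oint_{|w|=\rho}W(zw)\,\frac{1-w^{-\ell}\chi(1/w)}{w-1}\,dw .$$
The kernel is a real linear combination of $w^{-1},\ldots,w^{-p}$, so $\tilde V$ is a real polynomial of degree less than $p$. Cauchy's formula gives
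$$\tilde V(z)G(z)-I=-\frac1{2\pi i}\oint_{|w|=\rho}\frac{F(w)\chi(1/w)}{w^\ell(w-1)}\,dw .$$
Its operator norm is at most $KnT^{-3}e^{K\sqrt{\log T}}\le T^{-2}$. Take $V=\tilde V/(1+T^{-2})$. $\Box$

We can now bound the likelihood on all of $\mathcal S_n$. The second moment estimates below are those used for long autoregressions (Berk, 1974; Lewis and Reinsel, 1985).

**Lemma 6.** *With probability tending to one, simultaneously on $\mathcal S_n$,*
$$\mathcal D(\theta)-\mathcal D(\theta^N)\ge c\min\{\sqrt T,\ T\|\theta-\theta^\circ\|_2^2\}-O_P(n).$$

**Proof.** *Step 1: reduction to a sum of squares.* Take $p$ and $V$ from Lemma 5, and note that $p=o(\sqrt T)$. Put $\mathrm{SS}(V)=\sum_{t=p+1}^T|V(B)X_t|^2$. Under the model spectrum $f$, the vector $(V(B)X_t)_{p<t\le T}$ has covariance at most $I$. Hence $\mathrm{SS}(V)\le\underline X'\underline\Gamma(f)^{-1}\underline X$ for every $\underline X$. Also $\log\det\underline\Gamma(f)\ge T\operatorname{tr}C_0$, since a finite past predicts no better than an infinite past. Thus
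$$\mathcal D(\theta)\ge T\operatorname{tr}C_0+\mathrm{SS}(V).$$

Let $V^N$ be $W^N$ truncated at lag $p$. By (A.1), $\sum|W^N_k|e^{k/n}\le K$, so $\|W^N-V^N\|_1\le KT^{-3}$. The quadratic form in $\mathcal W(\theta^N)$ is the sum of squares of $W^N(B)$ applied to the sample padded with zeros. Replacing $W^N$ by $V^N$ changes it by $O_P(1)$. The $2p$ terms outside $p<t\le T$ each have bounded mean. Using (A.4) with $\tilde\theta=0$, where $\mathcal D=\mathcal W$, we obtain
$$\mathcal D(\theta^N)\le T\operatorname{tr}C_0^\circ+\mathrm{SS}(V^N)+O_P(p).$$

*Step 2: a preliminary bound.* Let $E_{jk}=\sum_{t=p+1}^T(X_{t-j}X_{t-k}'-\Gamma^\circ_{k-j})$, so that $\mathbb E|E_{jk}|^2\le LT$. Then
$$\mathrm{SS}(V)=(T-p)\|VG^\circ\|_2^2+\mathcal E(V),\qquad \mathcal E(V)=\sum_{j,k=0}^p\operatorname{tr}V_jE_{jk}V_k' .$$
Write $\mathcal K=\mathcal K(\theta)$ and $\Delta=V-V^N$. Lemmas 2 and 5 give
$$(T-p)\|VG^\circ\|_2^2\ge T\|WG^\circ\|_2^2-Kp(1+\mathcal K),$$
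$$T\|V^NG^\circ\|_2^2\le Tm+KN,\qquad \|\Delta\|_2^2\le K(\mathcal K+p/T).$$
Moreover, $\sum_k|\sum_jV^N_jE_{jk}|^2=O_P(pT)$ and $\sum_{j,k}|E_{jk}|^2=O_P(p^2T)$. Therefore
$$|\mathcal E(V)-\mathcal E(V^N)|\le O_P(\sqrt{pT})\|\Delta\|_2+O_P(p\sqrt T)\|\Delta\|_2^2 .$$
Combine these bounds with the equality in (A.2), and use $p\sqrt T=o(T)$. With probability tending to one, throughout $\mathcal S_n$,
$$\mathcal D(\theta)-\mathcal D(\theta^N)\ge\tfrac12T\mathcal K-O_P(p).$$
This proves the lemma for parameters with $\mathcal K\ge T^{-1/2}$.

*Step 3: the remaining parameters.* Suppose $\mathcal K<T^{-1/2}$, and let $\tilde W$ be $W$ truncated at lag $n$. By Lemma 2,
$$\|\tilde W-W^\circ\|_1\le K\sqrt n\,T^{-1/4}+Kn^{1/2-\beta}\to0 .$$
A Neumann series shows that $\tilde W$ has a causal inverse with bounded $\|\cdot\|_1$ norm. By Lemma 1(b), its cepstrum is also bounded in that norm. This cepstrum agrees with $\theta$ through lag $n$, and $|C_k|\le2^{-k/2}$ afterwards. Thus $\|\theta\|_{1,n}\le K$. Now (A.5), (A.7) and Lemma 2 give the lower bound $cT\|\theta-\theta^\circ\|_2^2-O_P(n)$. $\Box$

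### A.3 Proofs of the Main Results

**Proof of Theorem 1.** We may assume $M_T\le\log T$. Then $n=\lceil M_T^{1/2}N\rceil$ satisfies (A.6). By Lemma 6 and (A.8),
$$\Pi\big(\mathcal S_n\cap\{\|\theta-\theta^\circ\|_2>M_T^{1/2}\eta_T\}\mid\underline X\big)\le\exp\{-cM_TN+O_P(n)\}=o_P(1).$$
Lemma 4 disposes of $\mathcal S_n^c$.

On the remaining set, (A.7) shows that $\|\theta\|_1$ is bounded. Lemma 1 and Young's inequality then bound $\|f-f^\circ\|_2$ and $\|(\Phi_\ell-\Phi_\ell^\circ)G^\circ\|_2$ by $K\|\theta-\theta^\circ\|_2$, uniformly in $\ell$. The eigenvalues of $f$ lie in a fixed interval $[c,K]$, and squared coherence is Lipschitz on such matrices. Since $KM_T^{1/2}\le M_T$ eventually, all the upper bounds follow.

For the lower bound, take a small constant $a>0$ and put
$$f_\omega=\Big\{1+aT^{-1/2}\sum_{k=1}^N\omega_k(z^k+z^{-k})\Big\}I,\qquad\omega\in\{0,1\}^N .$$
The corresponding Gaussian laws lie in $\mathcal G(\beta,L)$ for large $L$. Their Kullback–Leibler divergences from white noise, for $T$ observations, are at most $Ka^2N$. The Varshamov–Gilbert bound supplies $2^{N/8}$ of these spectra at mutual distance at least $ca\eta_T$. Fano's inequality finishes the proof (Tsybakov, 2009, Chapter 2). $\Box$

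**Proof of Theorem 2.** Take $n=n_T$. For Gaussian data, Lemma 4 shows that the posteriors from $\Pi$ and $\Pi_T$ differ by $o_P(1)$ in total variation. It therefore suffices to prove (b). As in Bickel and Kleijn (2012), we reparametrize along least favorable submodels, which here are given by (9).

Put $\delta=T^{-1/4}(\log T)^{-1/2}$, so that $T\delta^2/n\to\infty$. By Lemmas 4 and 6, the set
$$\mathcal A=\mathcal S_n\cap\{\|\theta-\theta^\circ\|_2\le\delta,\ \ |\xi|_n^2\le\tfrac12n\log T\}$$
has posterior probability $1-o_P(1)$. On $\mathcal A$ we have $|u|\le K_0\delta$ for a constant $K_0$.

*Step 1: new coordinates.* Given $\theta$, compute $u$ from (8). Let $\bar\theta$ agree with the cepstrum of $G\Lambda_u^{-1}$ through lag $n$, and with $\theta$ at later lags. By (8) and (9), $\bar\theta$ agrees with $\theta^\circ$ through lag $r$. The correspondence
$$(C_0,\ldots,C_n)\longleftrightarrow(u,\bar C_{r+1},\ldots,\bar C_n)$$
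is one-to-one. For fixed $u$, formula (4) makes $(C_{r+1},\ldots,C_n)$ an affine, block triangular function of $(\bar C_{r+1},\ldots,\bar C_n)$. Each diagonal block is conjugation by $\Lambda_u(0)$, which has determinant one. The Jacobian is therefore that of $u\mapsto(C_0,\ldots,C_r)$, a constant times $1+O(|u|)$.

Let $\tilde\theta$ be the cepstrum of $\bar G\Lambda_u$. It agrees with $\theta$ through lag $n$. For small $u$, the functions $\Lambda_u^{\pm1}$ are analytic on $|z|\le8$ and equal $I+O(|u|)$ there. Cauchy's estimates and (4) give
$$|\tilde A_k-\bar A_k|\le K|u|\Big(7^{-k}+\sum_{j=0}^{k-1}7^{-j}|\bar A_{k-j}|\Big). \tag{A.9}$$
Define $\bar\xi_k=\bar A_k/s_k$, keeping the same $(q,\alpha)$. By (7), $s_{k-j}\le6^js_k$. Dividing (A.9) by $s_k$, or by $k$, and applying Young's inequality, we get
$$|\xi-\bar\xi|_n\le K|u|(1+|\bar\xi|_n),\qquad \|\theta-\bar\theta\|_{1,n}\le K|u|(1+\|\bar\theta\|_{1,n}). \tag{A.10}$$
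Using $\Lambda_u^{-1}$ gives the same bounds with barred and unbarred quantities exchanged.

Call a set with fixed $(q,\alpha,\bar\theta)$ and $|u|\le K_0\delta$ a fiber. Let $\mathcal R$ be the union of the fibers that meet $\mathcal A$. By (A.7) and (A.10), we have $\mathcal A\subset\mathcal R\subset\mathcal S_n$, and every point of $\mathcal R$ satisfies
$$\|\theta\|_{1,n}\le K,\qquad \|\theta-\theta^N\|_{2,n}\le K\delta .$$
These bounds apply in particular to $\bar\theta$. It suffices to prove the normal limit conditionally on each fiber in $\mathcal R$, uniformly over the fibers.

*Step 2: the prior on a fiber.* The conditional prior density of $u$ is proportional to the Jacobian times the product of $\varphi$ over the free entries of $C_0,\xi_1,\ldots,\xi_n$. We have $|(d/dx)\log\varphi(x)|\le K|x|$. By (A.10), the log density differs from its value at $u=0$ by at most
$$K|u|(1+|\bar\xi|_n^2)\le K|u|\,n\log T=o(\sqrt T)\,|u|. \tag{A.11}$$

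*Step 3: the likelihood on a fiber.* For $k>n$, (A.9) and (7) give $|\tilde C_k|\le K2^{-k/2}$. Hence $\|\tilde\theta-\theta\|_1\le K2^{-n/2}$, and $\mathcal W(\theta)=\mathcal W(\tilde\theta)+o_P(1)$. By (A.4) and (A.10),
$$\mathcal D(\theta)-\mathcal D(\bar\theta)=\mathcal W(\tilde\theta)-\mathcal W(\bar\theta)+o_P(1)+O_P(n)|u|. \tag{A.12}$$
Put $\bar Z_h=[\bar W\hat f\,\bar W^*-I]_h$ for $0\le h\le r$. From (9),
$$\tilde g=\bar W^*\{I-u(z)\}^*(I+u_0)^{-1}\{I-u(z)\}\bar W,\qquad \operatorname{tr}(\tilde C_0-\bar C_0)=\log\det(I+u_0).$$
A Taylor expansion in $u$ therefore gives
$$T^{-1}\{\mathcal W(\tilde\theta)-\mathcal W(\bar\theta)\}=Q(u-\bar Z)-Q(\bar Z)+O(|u|^3+|u|^2|\bar Z|). \tag{A.13}$$

*Step 4: the center is the same on all fibers.* We claim that $Z=O_P(T^{-1/2})$ and $\bar Z=Z+o_P(T^{-1/2})$. Write $\bar WG^\circ=I+\Delta$. Then $\Delta$ vanishes through lag $r$, and $\|\Delta\|_2\le K\delta$. For $0\le h\le r$, the terms linear in $\Delta$ therefore drop out, leaving
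$$[\bar Wf^\circ\bar W^*-I]_h=[\Delta\Delta^*]_h=O(\delta^2)=o(T^{-1/2}).$$
Next, the $(i,j)$ entry of $[\bar W(\hat f-f^\circ)\bar W^*]_h$ equals $\langle z^h\bar W^*e_ie_j'\bar W,\hat f-f^\circ\rangle$, where $e_i$ are the coordinate vectors. By (A.3) and Lemma 1, replacing $\bar W$ by $W^N$ changes it by $O_P(\delta\sqrt{n/T})=o_P(T^{-1/2})$. It remains to compare
$$\sum_{j,k\geq0}W_j^N(\hat f-f^\circ)_{h-j+k}W_k^{N\prime}$$
with
$$Z_h=\sum_{j,k\geq0}W_j^\circ\Big(\frac1T\sum_{t=1}^TX_{t-j}X_{t-h-k}'-\Gamma^\circ_{h-j+k}\Big)W_k^{\circ\prime}.$$
In each sum the middle matrix has expected norm at most $KT^{-1/2}$, uniformly in $j,k$. The difference of the two middle matrices has expected norm at most $K(h+j+k)/T$. Since $\|W^N-W^\circ\|_1\to0$ and the tails of $W^\circ$ are uniformly small, the claim follows.

By (A.11)–(A.13), the conditional posterior density of $x=\sqrt Tu$ on each fiber is proportional to
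$$\exp\{-\tfrac12Q(x-\sqrt TZ)+o_P(1)(1+|x|^2)\}\,1_{\{|x|\le K_0\sqrt T\delta\}} .$$
The error is uniform in $x$ and in the fiber. Since $\sqrt TZ=O_P(1)$ and $\sqrt T\delta\to\infty$, dominated convergence gives convergence in total variation, uniformly over the fibers. Averaging over the fibers proves the theorem. $\Box$

**Proof of Corollary 1.** The true values of $(\Sigma,\Psi_1,\ldots,\Psi_r)$ lie in a compact set. Along a subsequence we may therefore assume that the gradient of $\psi$ in the coordinates $u$ converges to some $a\ne0$. Let $v>0$ be the variance of $\langle a,x\rangle$ under $\mathcal N$. By Theorem 2 and a Taylor expansion, the posterior quantiles of $\sqrt T(\psi-\psi^\circ)$ are those of $N(\langle a,\sqrt TZ\rangle,v)$, up to $o_P(1)$.

For i.i.d. innovations, the entries of $\epsilon_t\epsilon_{t-h}'$, $h\ge1$, are orthonormal and have bounded fourth moments. The central limit theorem for $r$-dependent arrays shows that $\sqrt T(Z_1,\ldots,Z_r)$ is asymptotically standard normal. For Gaussian innovations it also gives $\sqrt TZ\Rightarrow\mathcal N$. In case (b) we have $a_0=0$. So in both cases $\langle a,\sqrt TZ\rangle\Rightarrow N(0,v)$, which yields the nominal coverage. $\Box$

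## References

Ansley, C. F. and Kohn, R. (1986). "A note on reparameterizing a vector autoregressive moving average model to enforce stationarity." *Journal of Statistical Computation and Simulation*, 24, 99–106.

Araki, H. and Yamagami, S. (1981). "An inequality for Hilbert–Schmidt norm." *Communications in Mathematical Physics*, 81, 89–96.

Berk, K. N. (1974). "Consistent autoregressive spectral estimates." *Annals of Statistics*, 2, 489–502.

Bickel, P. J. and Kleijn, B. J. K. (2012). "The semiparametric Bernstein–von Mises theorem." *Annals of Statistics*, 40, 206–237.

Bloomfield, P. (1973). "An exponential model for the spectrum of a scalar time series." *Biometrika*, 60, 217–226.

Castillo, I. and Rousseau, J. (2015). "A Bernstein–von Mises theorem for smooth functionals in semiparametric models." *Annals of Statistics*, 43, 2353–2383.

Gao, C. and Zhou, H. H. (2016). "Rate exact Bayesian adaptation with modified block priors." *Annals of Statistics*, 44, 318–345.

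Gelfand, I. M., Krob, D., Lascoux, A., Leclerc, B., Retakh, V. S., and Thibon, J.-Y. (1995). "Noncommutative symmetric functions." *Advances in Mathematics*, 112, 218–348.

George, E. I. and McCulloch, R. E. (1993). "Variable selection via Gibbs sampling." *Journal of the American Statistical Association*, 88, 881–889.

Ghosal, S. and van der Vaart, A. (2007). "Convergence rates of posterior distributions for noniid observations." *Annals of Statistics*, 35, 192–223.

Gohberg, I. C. and Krein, M. G. (1958). "Systems of integral equations on a half line with kernels depending on the difference of arguments." *Uspekhi Matematicheskikh Nauk*, 13, 2, 3–72.

Heaps, S. E. (2023). "Enforcing stationarity through the prior in vector autoregressions." *Journal of Computational and Graphical Statistics*, 32, 74–83.

Holan, S. H., McElroy, T. S., and Wu, G. (2014). "The cepstral model for multivariate time series: The vector exponential model." arXiv:1406.0801.

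Ivanov, K. G. and Totik, V. (1990). "Fast decreasing polynomials." *Constructive Approximation*, 6, 1–20.

Kruijer, W. and Rousseau, J. (2013). "Bayesian semi-parametric estimation of the long-memory parameter under FEXP-priors." *Electronic Journal of Statistics*, 7, 2947–2969.

Lauwers, O., Agudelo, O. M., and De Moor, B. (2018). "A multiple-input multiple-output cepstrum." arXiv:1803.03080.

Lewis, R. and Reinsel, G. C. (1985). "Prediction of multivariate time series by autoregressive model fitting." *Journal of Multivariate Analysis*, 16, 393–411.

Litterman, R. B. (1986). "Forecasting with Bayesian vector autoregressions: Five years of experience." *Journal of Business and Economic Statistics*, 4, 25–38.

Liu, Y., Kirch, C., Lee, J. E., and Meyer, R. (2024). "A nonparametrically corrected likelihood for Bayesian spectral analysis of multivariate time series." *Computational Statistics and Data Analysis*, 199, 108010.

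Meier, A., Kirch, C., and Meyer, R. (2020). "Bayesian nonparametric analysis of multivariate time series: A matrix Gamma process approach." *Journal of Multivariate Analysis*, 175, 104560.

Mortini, R. and Rupp, R. (2018). "Logarithms and exponentials in the matrix algebra $M_2(A)$." *Computational Methods and Function Theory*, 18, 53–87.

Pourahmadi, M. (1984). "Taylor expansion of $\exp\{\sum_{k=0}^\infty a_kz^k\}$ and some applications." *American Mathematical Monthly*, 91, 303–307.

Ray, K. (2017). "Adaptive Bernstein–von Mises theorems in Gaussian white noise." *Annals of Statistics*, 45, 2511–2536.

Rivoirard, V. and Rousseau, J. (2012). "Bernstein–von Mises theorem for linear functionals of the density." *Annals of Statistics*, 40, 1489–1523.

Rousseau, J., Chopin, N., and Liseo, B. (2012). "Bayesian nonparametric estimation of the spectral density of a long or intermediate memory Gaussian process." *Annals of Statistics*, 40, 964–995.

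Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, Berlin.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
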